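# MAXIMAL INEQUALITIES FOR DEGENERATE U-PROCESSES FROM FINITELY MANY CUMULANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations, a degenerate U-process of order $k$ indexed by a Euclidean class converges at rate $n^{-k/2}$. We show that, for bounded classes with entropy exponent $V$, this rate holds for dependent observations whenever the first $kq$ cumulant measures of the sample have total variation $O(n)$. Here $q$ is the least even integer greater than $V$. The number $kq$ cannot be lowered, for any $k$ or $V$. The inequality holds for general random measures and uses no symmetrization, coupling or bracketing.

It covers stationary random fields whose $\beta$-mixing coefficients between sets of bounded cardinality decay at a sufficiently fast polynomial rate. Under further regularity conditions, a rank estimator that maximizes a U-process of order three is shown to be asymptotically linear for such data.

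*Key words and phrases.* Maximal inequality, degenerate U-processes, Euclidean classes, cumulant measures, chaining, random fields, rank estimator.

## 1. Introduction

Let $Z_1,\dots,Z_n$ be observations, not necessarily independent, with a common distribution $P$ on a space $\mathcal X$. For a function $f$ on $\mathcal X^k$, let $U_n^kf$ be the average of $f(Z_{i_1},\dots,Z_{i_k})$ over the $(n)_k$ ordered tuples of distinct indices. Call $f$ *$P$-degenerate* if integrating out any one argument with respect to $P$ gives zero identically.

A class $\mathcal F$ with envelope $F$ is *Euclidean$(A,V)$* if the following holds for every measure $Q$ with $QF^2<\infty$ and every $0<\epsilon\le1$. A subset of $\mathcal F$ whose members are more than $\epsilon(QF^2)^{1/2}$ apart in $L^2(Q)$ has at most $A\epsilon^{-V}$ elements.

For independent observations and a Euclidean class of degenerate functions with $P^kF^2<\infty$, Sherman (1994) proved that

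$$\mathbb E\sup_{\mathcal F}|n^{k/2}U_n^kf|=O(1).\tag{1}$$

His proof differs from those of Nolan and Pollard (1987) and Arcones and Giné (1993) in using a moment inequality of one fixed order, with no exponential bounds. A moment of fixed order involves only boundedly many observations at a time. The joint law of the whole sample enters through symmetrization, which allows nets that depend on the sample to be treated as fixed. This suggests a question. Is (1) a consequence of finitely many cumulants of the sample, and if so, how many are needed?

Throughout the paper,

$$q=2\lfloor V/2\rfloor+2,\qquad r=kq .$$

Let $\xi$ be a random finite positive measure on $\mathcal X$ with $\mathbb E\,\xi(\mathcal X)^r<\infty$. Its $j$th *cumulant measure* $\kappa_j$ is the signed measure on $\mathcal X^j$ that assigns to $B_1\times\dots\times B_j$ the joint cumulant of $\xi(B_1),\dots,\xi(B_j)$. Write $\|\kappa_j\|$ for its total variation.

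**THEOREM 1.** *Let $\mathcal F$ be a countable class of functions on $\mathcal X^k$ that is Euclidean$(A,V)$ for the envelope $1$. If $M\ge1$ and $\|\kappa_j\|\le M$ for $j=1,\dots,r$, then*

$$\Big\|\sup_{\mathcal F}\big|(\xi-\mathbb E\xi)^{\otimes k}f\big|\Big\|_q\le CM^{k/2},$$

*where $C$ depends only on $k$, $A$ and $V$.*

For a sample, let $\kappa(Z_{i_1},\dots,Z_{i_j})$ be the signed measure that assigns to $B_1\times\dots\times B_j$ the joint cumulant of the indicators of the events $Z_{i_1}\in B_1,\dots,Z_{i_j}\in B_j$. Theorem 1 yields (1) for bounded classes whenever

$$\sum_{i_1,\dots,i_j=1}^n\|\kappa(Z_{i_1},\dots,Z_{i_j})\|\le Kn,\qquad j=1,\dots,r.\tag{2}$$

Nothing is assumed about more than $r$ observations at a time. The next result shows that $r$ is the exact number required. Its samples satisfy the first $r-1$ inequalities in (2) with $K$ depending only on $r$.

**THEOREM 2.** *Let $k\ge1$, $V>0$ and $\lambda>0$. There exist $n$, a distribution $P$, a finite class $\mathcal F$ of $P$-degenerate functions of $k$ variables, and observations $Z_1,\dots,Z_n$ from $P$ with the following properties. The class is Euclidean$(4^V,V)$ for the envelope $1$, every $r-1$ of the observations are independent, and*

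$$\mathbb P\Big\{\sup_{\mathcal F}|n^{k/2}U_n^kf|>\lambda\Big\}\ge\tfrac12 .$$

Later refinements of (1), such as those of Chen and Kato (2020) and Minsker and Yao (2026), also rest on symmetrization. For dependent data there are two standard substitutes.

The first is coupling with independent blocks. Arcones and Yu (1994) used it to prove central limit theorems for empirical processes and U-processes of absolutely regular sequences; see also Doukhan, Massart and Rio (1995). Coupling requires control of the dependence between large sets of observations. For $k=1$ and sequences it needs weaker mixing rates than ours, and we make no claim that our mixing rates are optimal.

The second is bracketing, which Andrews and Pollard (1994) and Dehling, Durieu and Tusche (2014) combine with moment inequalities of finite order. It does not cover Euclidean classes, because a class of VC dimension two can have bracketing numbers that grow arbitrarily fast (van Handel (2013), Proposition 1.7). Adams and Nobel (2010) proved a uniform law for VC classes under ergodicity alone, without a rate.

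Yoshihara (1976) bounded moments of a single degenerate U-statistic under mixing. Wendler (2012) bounded the degenerate part of an empirical U-distribution function of order two by a small power of $n$ below $n^{-1/2}$. Goodrich and Ramos (1997) and Narayanan (2018) treat geometric sampling and partial sums under limited independence. We know of no earlier bound of order $n^{-k/2}$, $k\ge2$, for general Euclidean classes under polynomial mixing rates or under finitely many cumulant conditions.

Our proof bounds the $q$th power of each step of a chain by a polynomial of degree $r$ in $\xi$. The chain is built separately at each point of $\mathcal X^k$, in a multivariate form of the adaptive truncation of Ossiander (1987). Its nets may depend on some coordinates of the point, but not on $\xi$. An auxiliary independent sample is used only to count the terms of the polynomial.

Section 2 defines the norms in which we chain, and Section 3 proves a moment inequality for them. Section 4 constructs the chain and Section 5 counts its links. These results are combined in Section 6 and specialized to dependent samples in Section 7. Theorem 2 is proved in Section 8. Section 9 treats Cavanagh's rank estimator.

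## 2. Section Norms

The space $\mathcal X$ is standard Borel and all classes are countable. Unless stated otherwise, $C$ denotes a constant depending only on $k$, $A$ and $V$. Write $[k]=\{1,\dots,k\}$.

The Euclidean$(A,V)$ property is preserved when the envelope is enlarged. It is also preserved when some arguments are fixed, or when the class and its envelope are multiplied by an indicator function, since these operations can be absorbed into $Q$.

**DEFINITION 1.** Let $m\ge r$ be an integer and $\mu$ an exchangeable probability measure on $\mathcal X^r$, with $j$-dimensional marginal $\mu_j$. The pair $(m,\mu)$ *dominates* $\xi$ if $|\kappa_j|\le m\mu_j$ for $j=1,\dots,r$.

Every nonzero $\xi$ has such a pair. Extend $j$-tuples to $r$-tuples by repeating the last entry. Let $\tilde\mu$ be the sum of the images of the $|\kappa_j|$, over all $j\le r$ and all permutations of the $r$ coordinates. Normalize $\tilde\mu$ to get $\mu$, and let $m$ be the least integer that is at least $r$ and at least $\tilde\mu(\mathcal X^r)=r!\sum_j\|\kappa_j\|$. Call this pair *canonical*. In Theorem 1 it has $m\le CM$.

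Fix a dominating pair. For a partition $\rho$ of a set $E$ with at most $r$ elements, let $|\rho|$ be the number of blocks. Define measures on $\mathcal X^E$ by

$$\mu^\rho=\bigotimes_{B\in\rho}\mu_{|B|},\qquad \Lambda_E=m^{|E|}\sum_\rho\mu^\rho .$$

When $E$ is empty, both are the unit mass. For a function $h$ on $\mathcal X^E$ and $T\subset E$, define

$$\|h\|_{T,x}^2=\int h(x_T,y)^2\,\Lambda_{E\setminus T}(dy),\qquad \|h\|_*=\max_{T\subset E}\sup_x\|h\|_{T,x}.$$

The first quantity depends on $x$ only through $x_T$, and $\|h\|_{E,x}=|h(x)|$. Since $\Lambda_{E_1}\otimes\Lambda_{E_2}\le\Lambda_{E_1\cup E_2}$ for disjoint sets,

$$\int\|h\|_{W,x}^2\,\Lambda_{W\setminus T}(dx_{W\setminus T})\le\|h\|_{T,x}^2\qquad\text{for }T\subset W.\tag{3}$$

On $\mathcal X^k$ the constant function satisfies $m^{k/2}\le\|1\|_*\le Cm^{k/2}$.

Put $\bar\xi=\xi-\mathbb E\xi$ and $\hat\xi=\xi+\mathbb E\xi$, so that $|\bar\xi|\le\hat\xi$. Their product measures on $\mathcal X^E$ are written $\bar\xi^E$ and $\hat\xi^E$.

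## 3. Moment Inequality

We begin with a contraction estimate of the kind used with diagram formulas; compare Major (2007).

**LEMMA 1.** *Let $\phi_1,\dots,\phi_q$ be nonnegative functions on a finite product of finite measure spaces, each with a specified set of coordinates as its arguments. Suppose that every coordinate is an argument of at least two functions. Suppose also that the integral of $\phi_j^2$ over any subset of its arguments, including the empty subset, is at most one for all values of the other arguments. Then $\int\phi_1\cdots\phi_q\le1$.*

PROOF. Let $\phi$ be the integral of $\phi_1\phi_2$ over the coordinates that are arguments of no other function. These are arguments of both $\phi_1$ and $\phi_2$. Hence $\phi^2\le\Phi_1\Phi_2$, where $\Phi_j$ is the integral of $\phi_j^2$ over them.

To integrate $\phi^2$ over a subset of its arguments, first integrate $\Phi_2$ over those that are not arguments of $\phi_1$, and then integrate $\Phi_1$ over the rest. Each step gives at most one. Thus $\phi,\phi_3,\dots,\phi_q$ satisfy the hypotheses on the remaining coordinates. Repeat until one function, with no arguments, is left. □

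For $S\subset[k]$, write $S^c=[k]\setminus S$, and write points of $\mathcal X^{S\times[q]}$ as $\omega=(x^1,\dots,x^q)$ with $x^j\in\mathcal X^S$.

**MOMENT INEQUALITY.** *Let $0\le w(\omega)\le1$, and let $d_\omega$ be a jointly measurable family of functions on $\mathcal X^{S^c}$ with $\|d_\omega\|_*\le s$. Then*

$$\mathbb E\int w(\omega)\big(\bar\xi^{S^c}d_\omega\big)^q\,\hat\xi^{S\times[q]}(d\omega)\le Cs^q\sum_\rho m^{|\rho|}\mu^\rho w,$$

*where $\rho$ runs over the partitions of $S\times[q]$.*

PROOF. Expand the power using $q$ copies $y^1,\dots,y^q$ of the variable in $\mathcal X^{S^c}$. The integral then has $r$ variables in $\mathcal X$.

The joint cumulant measures of $\hat\xi$ and $\bar\xi$ of order $j\ge2$ all equal $\kappa_j$, and the two means are $2\kappa_1$ and $0$. By the moment–cumulant formula, the expectation is at most

$$2^r\sum_\pi m^{|\pi|}\int w(\omega)\prod_{j=1}^q|d_\omega(y^j)|\,d\mu^\pi .$$

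The sum is over partitions of the $r$ variables in which no coordinate of any $y^j$ forms a block by itself.

Fix $\pi$, and hold fixed all variables in blocks that contain a coordinate of $\omega$. Treat each other block $B$ as one coordinate, with measure $m\mu_{|B|}$. Let $\phi_j$ be the integral of $|d_\omega(y^j)|$ over the blocks contained entirely in $y^j$. By the Cauchy–Schwarz inequality, $\phi_j^2$ is at most the integral of $d_\omega(y^j)^2$ against the measures $m^2\mu_{|B|}$ on those blocks. Here $m^2\le m^{|B|}$, because $|B|\ge2$.

Each remaining block meets at least two copies. If it meets $y^j$ in $b$ variables, its marginal on them is $m\mu_b\le m^b\mu_b$. Consequently, any partial integral of $\phi_j^2$ is bounded by an integral of $d_\omega^2$ against some $\Lambda_E$, with the other arguments fixed. It is therefore at most $s^2$.

Lemma 1 now bounds the integral over all unfixed blocks by $s^q$. Integration over the fixed blocks gives $m^{|\rho|}\mu^\rho w$, where $\rho$ is the partition that $\pi$ induces on $S\times[q]$. □

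## 4. Chaining Inequality

We need nets whose cells do not meet a small ball too often. The following lemma uses the ball-growing argument of Awerbuch and Peleg (1990) and Linial and Saks (1993).

**LEMMA 2.** *Suppose that, in a finite pseudometric space, every set of points more than $w$ apart has at most $N$ elements. Then there is a map $\gamma$ of the space into itself that moves no point by more than $w(1+3\log_2N)$ and takes at most $1+\log_2N$ values on each set of diameter at most $w$.*

PROOF. Choose a maximal set of points more than $w$ apart, and map every point to a nearest member of it. A set of diameter at most $w$ is mapped to a set of diameter at most $3w$.

Group the chosen points in rounds. At the start of a round, all ungrouped points are available. Pick an available point $e$, and let $B_j$ be the set of available points within distance $3wj$ of $e$. The least $j$ with $|B_{j+1}|\le2|B_j|$ is at most $\log_2N$. Make $B_j$ a group with center $e$, and make all of $B_{j+1}$ unavailable for the rest of the round. Continue until no point is available.

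Each round groups at least half of the ungrouped points, so there are at most $1+\log_2N$ rounds. Groups formed in the same round are more than $3w$ apart. Let $\gamma$ send a point to the center of the group containing its image. □

In this section and the next, $\mathcal F$ is finite and Euclidean$(A,V)$ for an envelope with $\|F\|_*=1$. Put $s_\ell=2^{-\ell}$, and let $\ell_0\ge0$ be an integer such that $\|f\|_*\le s_{\ell_0}$ for all $f\in\mathcal F$.

Each $\|\cdot\|_{T,x}$ is an $L^2$ seminorm in which $F$ has norm at most one. So Lemma 2 applies with $N=Aw^{-V}$ when $w\le1$. Choose $c=c(A,V)\ge1$ large enough, and put $w_\ell=s_\ell/(c\ell)$ for $\ell\ge1$. We obtain maps $\gamma_{T,x,\ell}:\mathcal F\to\mathcal F$, depending on $x$ only through $x_T$, such that

(a) $\|f-\gamma_{T,x,\ell}f\|_{T,x}\le s_\ell$;

(b) $\gamma_{T,x,\ell}$ takes at most $c\ell$ values on each set of $\|\cdot\|_{T,x}$-diameter at most $w_\ell$.

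All choices are made according to a fixed ordering of $\mathcal F$, so the maps are measurable in $x$. Also fix a linear ordering of the subsets of $[k]$ that extends inclusion.

For $f\in\mathcal F$, $x\in\mathcal X^k$ and $R\subset[k]$, we define a *run* $(T_\ell^R,g_\ell^R)_{\ell\ge\ell_0}$. It starts at $T_{\ell_0}^R=\emptyset$ and $g_{\ell_0}^R=0$. At level $\ell>\ell_0$, begin with $T=T_{\ell-1}^R$ and proceed as follows.

1. Put $g=\gamma_{T,x,\ell}f$.
2. If some $W$ with $T\subset W\subset R$ has $\|f-g\|_{W,x}>s_\ell$, replace $T$ by the first such $W$ and return to step 1. Call this a *jump* from $T$ to $W$.
3. Otherwise record $T_\ell^R=T$ and $g_\ell^R=g$.

By (a), a jump strictly enlarges $T$, so the procedure stops. The run depends on $x$ only through $x_R$. At a jump,

$$\|f-g\|_{W,x}>s_\ell,\qquad \|f-g\|_{W',x}\le s_\ell\quad\text{for }T\subset W'\subsetneq W.\tag{4}$$

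For a triple $e=(T,g,g')$, define a truncated link at level $\ell$ by

$$d_e(x)=\big(g(x)-g'(x)\big)\,1\{\|g-g'\|_{W,x}\le3s_\ell\text{ for all }W\supset T\}.$$

For $W\supset T$, the section $d_e(x_W,\cdot)$ either vanishes or has norm at most $3s_\ell$. Hence

$$\|d_e(x_S,\cdot)\|_*\le3s_\ell\qquad\text{whenever }S\supset T.\tag{5}$$

Write $e_\ell^R(f,x)=(T_\ell^R,g_\ell^R,g_{\ell-1}^R)$. For $R\subset S\subset[k]$, define

$$H_\ell^S(f)=\Big\{x_S:\bigcup_{R'\subset S}T_\ell^{R'}=S\Big\},$$

$$\mathcal E_\ell^{R,S}(\omega)=\big\{e_\ell^R(f,x^1): f\in\mathcal F,\ x^1,\dots,x^q\in H_\ell^S(f)\big\}.$$

**CHAINING INEQUALITY.** *For every realization of $\xi$,*

$$\max_{\mathcal F}|\bar\xi^{[k]}f|\le\sum_{\ell>\ell_0}\ \sum_{R\subset S\subset[k]}\Bigg(\int\sum_{e\in\mathcal E_\ell^{R,S}(\omega)}\big(\bar\xi^{S^c}d_e(x^1,\cdot)\big)^q\,\hat\xi^{S\times[q]}(d\omega)\Bigg)^{1/q}.$$

PROOF. Fix $f$, and write $D_\ell^R(x)$ for $d_e(x)$ with $e=e_\ell^R(f,x)$.

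Consider first the run with $R=[k]$. It satisfies $\|f-g_\ell\|_{W,x}\le s_\ell$ for all $W\supset T_\ell$ and all $\ell\ge\ell_0$. Since $T_{\ell-1}\subset T_\ell$, the indicator in the definition of $D_\ell^{[k]}(x)$ equals one. Taking $W=[k]$ shows that $|f(x)-g_\ell(x)|\le s_\ell$. Therefore $f=\sum_{\ell>\ell_0}D_\ell^{[k]}$, with uniform convergence.

Möbius inversion gives

$$D_\ell^{[k]}=\sum_{S\subset[k]}\ \sum_{R\subset S}(-1)^{|S\setminus R|}D_\ell^R .$$

Suppose $x_S\notin H_\ell^S(f)$. Then some $a\in S$ belongs to no $T_\ell^R$ with $R\subset S$. For every such $R$ containing $a$, the runs for $R$ and $R\setminus\{a\}$ agree through level $\ell$. Indeed, no jump of the first involves $a$, so each is also the first jump available to the second. The inner sum therefore cancels in pairs.

We may thus multiply the inner sum by the indicator of $H_\ell^S(f)$, which gives

$$|\bar\xi^{[k]}f|\le\sum_{\ell>\ell_0}\sum_{R\subset S}\int_{H_\ell^S(f)}\big|\bar\xi^{S^c}D_\ell^R(x_S,\cdot)\big|\,\hat\xi^S(dx_S).$$

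For any finite measure $\nu$ and $\phi\ge0$, Hölder's inequality gives

$$\Big(\int_H\phi\,d\nu\Big)^q\le\nu(H)^{q-1}\int_H\phi^q\,d\nu=\int_{H^q}\phi(x^1)^q\,\nu^{\otimes q}(d\omega).$$

Apply this to each term. When $\omega\in H_\ell^S(f)^q$, the function $D_\ell^R(x^1,\cdot)$ equals $d_e(x^1,\cdot)$ for some $e\in\mathcal E_\ell^{R,S}(\omega)$. Since $q$ is even, adding the other terms can only increase the integrand. □

## 5. Counting Inequality

The Moment Inequality reduces the problem to counting links. The next bound says that allowing the nets to depend on coordinates costs only a power of $\ell$. Its proof is a double counting argument in the spirit of Clarkson and Shor (1989).

**COUNTING INEQUALITY.** *For $\ell>\ell_0$, $R\subset S\subset[k]$ and every partition $\rho$ of $S\times[q]$,*

$$m^{|\rho|}\int\#\mathcal E_\ell^{R,S}\,d\mu^\rho\le C\ell^C2^{\ell V}.$$

PROOF. Write $\mathcal E$ for $\mathcal E_\ell^{R,S}$. Take $m$ independent draws from $\mu$ and call them *clusters*. Their $mr$ points are denoted $Y_i$, for $i\in I=[m]\times[r]$. Let $I_E$ be the set of injective maps from $E$ into $I$.

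For $\mathbf i\in I_E$, the tuple $Y_{\mathbf i}$ has law $\mu^\rho$, where $\rho$ records which entries share a cluster. Because $m\ge r$, the number of maps with a given $\rho$ lies between $m^{|\rho|}/C$ and $Cm^{|\rho|}$.

Call $(\mathbf i,e)$ a *pair* if $\mathbf i\in I_{S\times[q]}$ and $e\in\mathcal E(Y_{\mathbf i})$. It suffices to show that the expected number of pairs is at most $C\ell^C2^{\ell V}$.

*Step 1: a conditional estimate.* Let $\mathcal G$ be the $\sigma$-field generated by a fixed set of at most $2r$ clusters. Let $E\subset[k]$, and let $\phi\ge0$ be a function on $\mathcal X^E$, possibly depending on those clusters. Suppose that, for every $E'\subset E$, the integral of $\phi$ against $\Lambda_{E'}$ is at most $b$ for all values of the other arguments. Then

$$\mathbb E\Big[\sum_{\mathbf j\in I_E}\phi(Y_{\mathbf j})\,\Big|\,\mathcal G\Big]\le Cb.\tag{6}$$

To see this, specify the set $E'$ of entries lying outside the given clusters, and specify the positions of the other entries. There are at most $C$ possibilities. For each, the laws of the entries in $E'$ sum to at most $C\Lambda_{E'}$.

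Define the random $L^2$ seminorm

$$\|h\|_Y^2=\sum_{W\subset[k]}\ \sum_{\mathbf j\in I_W}\|h\|_{W,Y_{\mathbf j}}^2 .$$

From (3), (6) and $\|F\|_*=1$,

$$\mathbb E\big[\|F\|_Y^2\mid\mathcal G\big]\le C.\tag{7}$$

*Step 2: possible jumps near a fixed function.* Fix $f\in\mathcal F$. For $\ell_0<\ell'\le\ell$, let

$$G(T,x,\ell')=\{\gamma_{T,x,\ell'}f':\ \|f'-f\|_{T,x}\le w_\ell/2\}.$$

By (b), this set has at most $c\ell$ elements. For $T\subsetneq W$, let $\chi_{T,W}(x_W)$ be the indicator that, for some $\ell'$ and some $g\in G(T,x,\ell')$,

$$\|f-g\|_{W,x}>s_{\ell'}/2,\qquad \|f-g\|_{W',x}\le2s_{\ell'}\quad\text{for }T\subset W'\subsetneq W.\tag{8}$$

Given $x_T$, there are at most $c\ell^2$ choices of $(\ell',g)$. Fix one, and fix $x_{W'}$ for some $T\subset W'\subsetneq W$. The set where (8) holds is empty unless $\|f-g\|_{W',x}\le2s_{\ell'}$. In that case, (3) and Markov's inequality bound its $\Lambda_{W\setminus W'}$-measure by $16$. So $\chi_{T,W}(x_T,\cdot)$ satisfies the hypothesis of (6) with $b=16c\ell^2$.

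Call $\mathbf j\in I_W$ *reachable for $f$* if there is a chain $\emptyset=W_0\subsetneq\dots\subsetneq W_p=W$ such that $\chi_{W_{t-1},W_t}(Y_{\mathbf j|W_t})=1$ for every $t$. Let $N(f)\ge1$ be the total number of reachable tuples, including the empty one.

Suppose now that $f$ is determined by at most $r$ given clusters, which generate $\mathcal G$. Apply (6) to each step of a chain, conditioning on these clusters and on the clusters used by $\mathbf j|W_{t-1}$. The earlier steps are measurable with respect to this conditioning. There are at most $k$ steps, so

$$\mathbb E[N(f)\mid\mathcal G]\le C\ell^{2k}.\tag{9}$$

*Step 3: good pairs.* The *witness* of a pair $(\mathbf i,e)$ is the first $f\in\mathcal F$ that places $e$ in $\mathcal E(Y_{\mathbf i})$. For given $\mathbf i$ and $e$, it is determined by the clusters used by $\mathbf i$.

Call the pair *good* if $\|F\|_Y\le C_1$ and its witness satisfies $N(f)\le C_1\ell^{2k}$. By (7), (9) and Markov's inequality, $C_1\ge1$ can be chosen so that each pair is good with conditional probability at least $1/2$, given those clusters. The expected number of pairs is then at most twice the expected number of good pairs.

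*Step 4: counting good pairs.* Suppose $\|F\|_Y\le C_1$. The Euclidean property splits $\mathcal F$ into at most $A(4C_1/w_\ell)^V$ cells of $\|\cdot\|_Y$-diameter at most $w_\ell/2$. Consider a cell that contains the witness $f$ of a good pair.

Every $f'$ in this cell satisfies $\|f'-f\|_{W,Y_{\mathbf j}}\le w_\ell/2$ for all $W$ and all $\mathbf j\in I_W$. Also $w_\ell\le s_{\ell'}$ for $\ell'\le\ell$. By (4), any jump made through level $\ell$ by a run for $f'$ at a tuple $Y_{\mathbf j}$ therefore satisfies (8) for $f$.

It follows that, if $Y_{\mathbf j}\in H_\ell^S(f')$, every entry of $\mathbf j$ occurs in a tuple reachable for $f$. Among all pairs with witnesses in the cell, there are thus at most $(kN(f))^r$ values of $\mathbf i$.

For each $\mathbf i$, there are at most $C\ell^2$ triples $e=(T,g,g')$. Indeed, $g\in G(T,x^1,\ell)$, and $g'$ is either zero or a member of some $G(T',x^1,\ell-1)$. So the cell accounts for at most $C\ell^C$ pairs. Multiplying by the number of cells completes the proof. □

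## 6. Maximal Inequality

We can now prove a local form of Theorem 1.

**MAXIMAL INEQUALITY.** *Let $(m,\mu)$ dominate $\xi$. Let $\mathcal F$ be Euclidean$(A,V)$ for an envelope $F$ with $\|F\|_*<\infty$. Suppose $0<\delta\le1$ and $\|f\|_*\le\delta\|F\|_*$ for all $f\in\mathcal F$. Then, with $\alpha=(1-V/q)/2>0$,*

$$\Big\|\sup_{\mathcal F}|\bar\xi^{[k]}f|\Big\|_q\le C\delta^\alpha\|F\|_* .$$

PROOF. By scaling and monotone convergence, assume that $\|F\|_*=1$ and that $\mathcal F$ is finite. Take $\ell_0=\lfloor\log_2(1/\delta)\rfloor$.

Consider one term of the Chaining Inequality. For each of the finitely many triples $e=(T,g,g')$ with $T\subset R$, apply the Moment Inequality with

$$w(\omega)=1\{e\in\mathcal E_\ell^{R,S}(\omega)\},\qquad d_\omega=d_e(x^1,\cdot).$$

By (5), we may take $s=3s_\ell$. Sum over $e$ and use the Counting Inequality. The $q$th moment of the term is at most $Cs_\ell^q\ell^C2^{\ell V}$.

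The triangle inequality in $L^q$ now gives the bound

$$C\sum_{\ell>\ell_0}\ell^C2^{-\ell(1-V/q)}\le C2^{-\alpha\ell_0}\le C\delta^\alpha.\qquad□$$

Theorem 1 follows on taking the canonical pair, $F=1$ and $\delta=1$.

## 7. Consequences

Let $\Pi f(x)=(\delta_{x_1}-P)\otimes\dots\otimes(\delta_{x_k}-P)f$ be the top Hoeffding projection of $f$. It equals $f$ when $f$ is $P$-degenerate.

To apply the results to a sample of size $n\ge k$, attach to each observation its index and put $\xi=\sum_i\delta_{(Z_i,i)}$. Then $\|\kappa_j\|$ is the left side of (2). Define

$$f^\circ\big((x_1,i_1),\dots,(x_k,i_k)\big)=f(x_1,\dots,x_k)\,1\{i_1,\dots,i_k\text{ distinct}\}.$$

This operation preserves the Euclidean$(A,V)$ property, and $\bar\xi^{[k]}f^\circ=(n)_kU_n^k\Pi f$. Theorem 1 gives the following.

**COROLLARY 3.** *If (2) holds and $\mathcal F$ is Euclidean$(A,V)$ for the envelope $1$, then*

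$$\Big\|\sup_{\mathcal F}|n^{k/2}U_n^k\Pi f|\Big\|_q\le CK^{k/2}.\qquad□$$

If the right side of (2) is replaced by $Kn\Delta^{j-1}$, with $1\le\Delta\le n$, apply Theorem 1 to $\xi/\Delta$. The bound becomes $C(K\Delta)^{k/2}$. This covers network data having a dependency graph with degrees less than $\Delta$, since a cumulant vanishes unless its indices form a connected set.

Next, let $(Z_i)$ be a strictly stationary field on $\mathbb Z^D$, observed at any $n$ sites. Consider two sets of sites, with at most $r$ sites in all, at sup-norm distance at least $t$. Let $\beta_r(t)$ be the supremum, over such sets, of the total variation of the difference between their joint law and the product of their two laws.

**COROLLARY 4.** *Let $\mathcal F$ be Euclidean$(A,V)$ for the envelope $1$, and suppose*

$$\sum_{t\ge1}t^{D(r-1)-1}\beta_r(t)<\infty.\tag{10}$$

(i) *We have $\big\|\sup_{\mathcal F}|n^{k/2}U_n^k\Pi f|\big\|_q=O(1)$.*

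(ii) *Suppose also that the law of any $k$ distinct observations is absolutely continuous with respect to $P^k$. If $\mathcal F_n\subset\mathcal F$ and $\sup_{\mathcal F_n}P^kf^2\to0$, then*

$$\Big\|\sup_{\mathcal F_n}|n^{k/2}U_n^k\Pi f|\Big\|_q\to0.$$

PROOF. Constants here may depend on the field.

Given sites $i_1,\dots,i_j$, not all equal, let $t$ be the length of the longest edge in a minimal spanning tree. Deleting that edge splits the sites into two groups at distance at least $t$. The cumulant measure would vanish if the groups were independent, and it is a fixed linear combination of products of marginal laws. Its total variation is therefore at most $C\beta_r(t)$.

For given $i_1$, at most $Ct^{D(j-1)-1}$ lists have a given value of $t$. Thus (10) implies (2), and (i) follows.

For (ii), use the canonical pair, for which $n\le m\le Cn$ and $m\mu\le2\tilde\mu$. If $T\ne\emptyset$, then $\|f^\circ\|_{T,x}\le Cn^{(k-1)/2}$.

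To treat $T=\emptyset$, define a measure $\nu_b$ on $\mathcal X^b$ for each $b\le k$. It is the sum of all $b$-dimensional marginals, at distinct sites, of all the measures $|\kappa(Z_0,Z_{i_2},\dots,Z_{i_j})|$ with $j\le r$. The preceding estimate shows that $\nu_b$ is finite. Each of its summands is dominated by a linear combination of products of laws of distinct observations, so $\nu_b\ll P^b$.

Restrict $m\mu_b$ to distinct sites and then discard the site labels. By stationarity, the result is at most $Cn\nu_b$. Hence

$$\Lambda_{[k]}(f^\circ)^2\le Cn^k\nu f^2,\qquad \nu=\sum_\rho\bigotimes_{B\in\rho}\nu_{|B|}\ll P^k .$$

The measure $\nu$ is finite and does not depend on $n$, and $|f|\le1$. So $\sup_{\mathcal F_n}\nu f^2\to0$. Apply the Maximal Inequality with envelope $1$ and $\delta=\delta_n\to0$. □

The last two corollaries allow unbounded envelopes.

**COROLLARY 5.** *If $(m,\mu)$ dominates $\xi$ and $\mathcal F$ is Euclidean$(A,V)$ for an envelope with $\Lambda_{[k]}F^{k+1}<\infty$, then*

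$$\mathbb E\sup_{\mathcal F}|\bar\xi^{[k]}f|\le Cm^{k/2}\big(m^{-k}\Lambda_{[k]}F^{k+1}\big)^{1/(k+1)}.$$

PROOF. Scale so that $\Lambda_{[k]}F^{k+1}=m^k$. Then $\|F1\{F\le\sqrt m\}\|_*\le Cm^{k/2}$, and the Maximal Inequality handles the functions $f1\{F\le\sqrt m\}$. Since $\mathbb E\hat\xi^{[k]}\le2^k\Lambda_{[k]}$, the rest contributes at most

$$2^k\Lambda_{[k]}F1\{F>\sqrt m\}\le2^km^{k/2}.\qquad□$$

When small sets of observations are exactly independent, Sherman's envelope condition suffices.

**COROLLARY 6.** *If every $r$ or fewer of the observations are independent, and $\mathcal F$ is Euclidean$(A,V)$ for an envelope with $P^kF^2<\infty$, then*

$$\mathbb E\sup_{\mathcal F}|n^{k/2}U_n^k\Pi f|\le C(P^kF^2)^{1/2}.$$

PROOF. Put

$$\sigma_T(x)^2=n^{k-|T|}\int F(x_T,y)^2P^{k-|T|}(dy),\qquad s=\sigma_\emptyset .$$

We show that $\mathbb E\sup_{\mathcal F}|(n)_kU_n^k\Pi f|\le Cs$ by induction on $k$. The case $k=0$ is trivial.

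Let $E_\emptyset$ be the set where $\sigma_T\le s$ for every $T$. For $S\ne\emptyset$, let $E_S$ be the set where $S$ is the first subset with $\sigma_S>s$. These sets partition $\mathcal X^k$.

Cumulants of order at most $r$ vanish unless all indices are equal. The canonical $\mu$ is thus carried by tuples with a common index, $m\le Cn$, and $m\mu_1\le C\sum_iP\otimes\delta_i$. Only partitions into singletons contribute to the section norms of $(F1_{E_\emptyset})^\circ$, and so $\|(F1_{E_\emptyset})^\circ\|_*\le Cs$. The Maximal Inequality handles the functions $f1_{E_\emptyset}$.

For $f1_{E_S}$, fix the indices $i_a$, $a\in S$, and bound the corresponding measures $\delta_{Z_{i_a}}-P$ in absolute value by $\delta_{Z_{i_a}}+P$. Given these observations, the others have law $P$, and any $(k-|S|)q$ of them are independent. Apply the induction hypothesis to the sections at $x_S$, which vanish unless $\sigma_S(x)>s$. The total contribution is at most

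$$C(2n)^{|S|}P^{|S|}\big(\sigma_S1\{\sigma_S>s\}\big)\le Cs^{-1}n^{|S|}P^{|S|}\sigma_S^2=Cs.\qquad□$$

## 8. Sharpness

We first construct a finite-dimensional example and then realize it as a U-process.

**LEMMA 7.** *For every $\lambda$ there exist a finite set $\mathcal N$, a finite subset $\mathcal T$ of the unit ball of $\ell^1(\mathcal N)$, and a bounded random vector $X\in\mathbb R^{\mathcal N}$ such that*

(i) *for $0<\epsilon\le1$, at most $(4/\epsilon)^V$ points of $\mathcal T$ can be pairwise more than $\epsilon$ apart in $\ell^1$;*

(ii) *all mixed moments of $X$ of degree less than $q$ are standard Gaussian;*

(iii) *$\mathbb P\{\max_{\mathcal T}|t\cdot X|\ge\lambda\}\ge0.9$.*

PROOF. Put $p=q-2\le V$. If $p=0$, take one coordinate, $\mathcal T=\{1\}$, and $X=\pm\lambda$ with equal probabilities. Suppose $p\ge2$.

Let $a_1,\dots,a_p$ be the first $p$ moments of $N(0,1)$. No nonzero nonnegative polynomial has Gaussian mean zero, so this vector is interior to the convex hull of the moment curve. Choose $\eta>0$ such that every vector within $\eta$ of it, coordinatewise, is the moment vector of a finitely supported law.

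Take a large integer $L$, and put $J=20L$ and $b=(\eta/2J)^{1/p}$. Build a forest with $N_0=2J$ roots and $N_\ell$ nodes at level $\ell=1,\dots,L$. Each node at level $\ell-1$ has $N_\ell/N_{\ell-1}\ge2^p$ children. The $N_\ell$ are chosen successively, as large as needed.

Let $\mathcal N$ be the set of nodes other than the roots. For each leaf, let $\mathcal T$ contain the vector with entry $N_\ell^{-1/p}$ at its ancestor on level $\ell$, for $1\le\ell\le L$, and zeros elsewhere. These vectors lie in the unit ball. Leaves with a common ancestor on level $\ell<L$ give vectors within $4N_{\ell+1}^{-1/p}$ of each other, and all the vectors are within $4N_1^{-1/p}$. Property (i) follows by taking the last $\ell\ge1$ with $4N_\ell^{-1/p}>\epsilon$, if there is one.

Mark the roots independently with probability $1/2$. Given the earlier levels, generate the nodes $v$ of level $\ell$ independently. Write $\pi=N_{\ell-1}/N_\ell$, $y=bN_\ell^{1/p}$ and $u=J/N_{\ell-1}\le1/2$.

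- A child of a marked node is marked with probability $\pi$, and then $X_v=y$. Otherwise $X_v$ is drawn from a law with moments $(a_j-\pi y^j)/(1-\pi)$ for $j<p$, and $p$th moment $a_p$.
- A child of an unmarked node is unmarked. Its value is drawn from a law with moments $a_j$ for $j<p$, and $p$th moment $a_p+(u\pi a_p-\eta/2)/(1-u)$.

These laws exist, with finite support, when $N_\ell$ is large, because $\pi y^j\to0$ for $j<p$.

The conditional moments of $X_v$ of order less than $p$ are Gaussian, whatever the earlier levels. The parent is marked with probability $u$, and $u\pi y^p=\eta/2$, so $\mathbb EX_v^p=a_p$. In a monomial of degree at most $p$ involving two or more nodes, every exponent is less than $p$. Integrating from the deepest level upward shows that all moments of degree at most $p$ are Gaussian. Multiplying the whole vector by an independent random sign makes the odd moments vanish, which gives (ii).

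The number of marked nodes on level $\ell$ is a martingale in $\ell$, with mean $J$ and final variance at most $(L+1)J$. So a marked leaf exists with probability at least $1-(L+1)/J\ge0.9$. Its vector satisfies $|t\cdot X|=Lb$, which tends to infinity with $L$ because $p\ge2$. □

The final correction in the next proof uses duality and hypercontractivity, as in O'Donnell and Zhao (2018).

PROOF OF THEOREM 2. Apply Lemma 7 with $\sqrt2\lambda+3$ in place of $\lambda$. Let $G$ be an independent standard Gaussian vector. Consider the mixture that is $(X+G)/\sqrt2$ with probability $0.9$ and $G$ otherwise.

Its density $\psi$ with respect to the law of $G$ is bounded, continuous and at least $0.1$. By (ii), the Hermite components $\psi_j$ of degrees $1,\dots,q-1$ vanish. By (iii), the mixture gives probability more than $0.8$ to the open set

$$O=\{y:\max_{\mathcal T}|t\cdot y|>\lambda\}.$$

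Let $P$ be uniform on $[n^3]\times\{-1,1\}$, with points written $(u,\sigma)$. For each $v\in\mathcal N$, choose a symmetric function $c_v:[n^3]^k\to\{-1,1\}$ uniformly at random, independently over $v$. Define

$$f_t=\sigma_1\cdots\sigma_k\sum_vt_vc_v(u_1,\dots,u_k),\qquad t\in\mathcal T.$$

For every choice of $c=(c_v)$, these functions are degenerate and bounded by one. Also $\sup|f_t-f_{t'}|\le\|t-t'\|_1$, so they form a Euclidean$(4^V,V)$ class.

Take independent uniform labels $u_1,\dots,u_n$. They are distinct with probability tending to one. For $\sigma\in\{-1,1\}^n$, put

$$\zeta_v(\sigma)=\binom nk^{-1/2}\sum_{|B|=k}c_v(u_B)\prod_{i\in B}\sigma_i,\qquad g(\sigma)=\psi(\zeta(\sigma))-1 .$$

For the sample $Z_i=(u_i,\sigma_i)$, we have $\binom nk^{1/2}U_n^kf_t=t\cdot\zeta$.

For the moment, let $\sigma$ be uniform and let $\sigma'$ be a copy with coordinatewise correlation $\varrho\in(0,1)$. Given distinct labels and both sign vectors, the pairs $(\zeta_v(\sigma),\zeta_v(\sigma'))$ are independent normalized sums of independent bounded terms. Their correlation is $\binom nk^{-1}\sum_B\prod_{i\in B}\sigma_i\sigma_i'$, which tends to $\varrho^k$ in probability.

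By the central limit theorem, $(\zeta(\sigma),\zeta(\sigma'))$ converges in law to a pair of standard Gaussian vectors with correlation $\varrho^k$. In terms of the Walsh coefficients of $g$,

$$\mathbb E\sum_B\varrho^{|B|}\hat g(B)^2=\mathbb E\,g(\sigma)g(\sigma')\longrightarrow\sum_{j\ge q}\varrho^{kj}\|\psi_j\|_2^2\le\varrho^r\sup\psi^2 .$$

Put $\epsilon_n^2=\sum_{|B|<r}\hat g(B)^2$. Dividing by $\varrho^{r-1}$ gives $\limsup\mathbb E\epsilon_n^2\le\varrho\sup\psi^2$. Since $\varrho$ is arbitrary, $\mathbb E\epsilon_n^2\to0$.

The inequality of Bonami (1970), with Hölder's inequality, gives $\|\phi\|_2\le3^r\|\phi\|_1$ for Walsh polynomials of degree less than $r$. By the Hahn–Banach theorem, there is a function $w$ with $\sup|w|\le3^r\epsilon_n$ that has the same Walsh coefficients as $g$ in degrees less than $r$.

Now change the conditional law of $\sigma$ given $(c,u)$. If $3^r\epsilon_n\le0.1$, give it the density $1+g-w\ge0$. Otherwise leave it uniform. In both cases any $r-1$ signs are conditionally independent and uniform. Thus, for every fixed $c$, any $r-1$ of the $Z_i$ are independent with law $P$.

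Averaged over $c$, the new probability that $\zeta\in O$ differs by $o(1)$ from $\mathbb E\,\psi(\zeta)1\{\zeta\in O\}$, computed with uniform signs. The latter has lower limit at least $0.8$. For large $n$, some fixed $c$ therefore gives probability at least $1/2$. Since $n^{k/2}\ge\binom nk^{1/2}$, the theorem follows. □

## 9. A Rank Estimator with Dependent Data

Let $Z=(Y,X)\in\mathbb R\times\mathbb R^d$, with $d\ge2$. For $\theta$ in a compact set $\Theta\subset\mathbb R^{d-1}$, define

$$h_\theta(z_1,z_2,z_3)=1\{y_1>y_2\}\,1\{(x_1-x_3)'(\theta,1)>0\}.$$

Cavanagh's estimator $\theta_n$, analyzed for independent data by Sherman (1994, Section 7), maximizes $U_n^3h_\theta$. Put $\Gamma(\theta)=P^3h_\theta$. Let $\tau(z,\theta)$ be the sum of the three functions obtained by setting one argument of $h_\theta$ equal to $z$ and integrating out the other two. Write $P_n$ for the empirical measure.

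The first two assumptions below concern only the marginal law and are of the kind used by Sherman.

- **A1.** The regressor has a Lebesgue density, and $\Gamma$ has a unique maximizer $\theta_0$, interior to $\Theta$.
- **A2.** On a neighborhood of $\theta_0$, each $\tau(z,\cdot)$ has a Lipschitz Hessian, with a $P$-integrable Lipschitz constant. The gradient and Hessian at $\theta_0$ are $P$-integrable, and $\Sigma=\frac13P\nabla^2\tau(\cdot,\theta_0)$ is negative definite.
- **A3.** The data come from a strictly stationary field satisfying (10) with $r=6d$. The law of any three distinct observations is absolutely continuous with respect to $P^3$. Also, $W_n=\sqrt n\,P_n\nabla\tau(\cdot,\theta_0)=O_p(1)$.

The last requirement follows from (10) when the gradient is bounded.

**ASYMPTOTIC LINEARITY.** *Under A1 through A3,*

$$\sqrt n(\theta_n-\theta_0)=-\Sigma^{-1}W_n+o_p(1).$$

*In particular, $\theta_n$ is asymptotically normal whenever $W_n$ is.*

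PROOF. The criterion is lower semicontinuous and takes finitely many values, so its set of maximizers is open in $\Theta$. We may therefore work on a countable dense subset containing $\theta_0$.

The sets defining $h_\theta$ have VC dimension at most $d-1$. By Haussler (1995), a class of sets of VC dimension $v$ has $L^1(Q)$ packing numbers at most $e(v+1)(2e/\epsilon)^v$ for every probability measure $Q$. Thus the functions $f_\theta=h_\theta-h_{\theta_0}$ form a Euclidean class for the envelope $1$ with $V=2(d-1)$, and $q=2d$. By Jensen's inequality, the same holds after any arguments are integrated out.

Let $f_\theta^{(a)}$ be obtained by integrating out the $a$th argument. Hoeffding's decomposition is the identity

$$U_n^3f_\theta=\Gamma(\theta)-\Gamma(\theta_0)+(P_n-P)[\tau(\cdot,\theta)-\tau(\cdot,\theta_0)]+\sum_{a=1}^3U_n^2\Pi f_\theta^{(a)}+U_n^3\Pi f_\theta .$$

Corollary 4(i), with $k=1,2,3$, shows that the random terms tend to zero in probability, uniformly in $\theta$. By A1, $\Gamma$ is continuous, so $\theta_n$ is consistent.

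Assumption A1 also gives $P^3f_\theta^2\to0$ as $\theta\to\theta_0$. By Corollary 4(ii), the terms of orders two and three are $o_p(1/n)$ uniformly on shrinking neighborhoods of $\theta_0$.

Truncation and the case $j=2$ of (2) give the weak law of large numbers for $P$-integrable functions. Also $P\tau(\cdot,\theta)=3\Gamma(\theta)$, so $P\nabla\tau(\cdot,\theta_0)=0$. A Taylor expansion using A2 now yields, with $t=\theta-\theta_0$,

$$U_n^3f_\theta=\tfrac12t'\Sigma t+t'W_n/\sqrt n+o_p(|t|^2)+o_p(1/n),$$

uniformly on shrinking neighborhoods.

Comparing $\theta_n$ with $\theta_0$ gives $\theta_n-\theta_0=O_p(n^{-1/2})$. Comparing it with a point within $1/n$ of $\theta_0-\Sigma^{-1}W_n/\sqrt n$ then gives the result. □
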